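# The informational cost of optimal unsplittable routing in networks with quality of service requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real numbers the users of a network must share to verify that routes and rates maximize the sum of their private, smooth, strictly concave utilities, when no service may be split among routes. We allow any mechanism whose messages can be chosen piecewise continuously. For $N\ge5$ single-service users on two identical parallel links, the answer is exactly
$$(N+1)\binom{N}{\lfloor N/2\rfloor+1}-1,$$
whereas $N$ numbers suffice when splitting is allowed. If $N$ services choose from a common menu of $L\ge2$ routes and resource allocations, and a fixed number of other services have no choice, then $O(\sqrt N\,L^N)$ numbers suffice for fixed $L$. This order is attained on $L$ parallel links with one additional multi-service user. For a suitable compact, non-convex Quality of Service set, no finite number suffices, even with two users.

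**Key words:** Pricing, Routing, Message Space, Informational Efficiency, Quality of Service, Antichains

## 1 Introduction

A connection-oriented network must choose a route for each service and reserve enough resources along it to meet a Quality of Service (QoS) requirement. The value of the service is known only to its user. Prices are attractive here because they let the network reach a welfare optimum while learning very little about those values [9, 16].

The message spaces of Hurwicz [8] and Mount and Reiter [11] make this advantage precise. A message is announced, each user checks it against his own utility, and unanimous acceptance must guarantee an optimal outcome. In a convex network problem, the prices and the allocation form such a message. Stoenescu and Teneketzis [15] proved that pricing is informationally efficient in this sense for unicast rate allocation.

In [14] the same authors proposed a market for a larger model, in which (i) each service must choose a single route, and (ii) the QoS sets need only be compact. One vector of resource prices is not enough for that model. Take three users with the same increasing, strictly concave utility on two parallel links of unit capacity. The optimal rates are $1/2,1/2,1$. The market of [14] quotes all three users the price of the cheapest route, so they request equal rates. Thus Theorem 2 of [14] does not hold as stated. This phenomenon is known: Wang, Li, Low and Doyle [17] tied the existence of a single-path equilibrium to the absence of a duality gap, and the gap is estimated in [18].

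These results do not say what should replace the price vector. A few additional signals might suffice. At the other extreme, one might need a separate market for every routing, as in the existence proof of [14]. In this paper we show that, for exact optimality and in the worst case, the truth is close to the second extreme. For two identical links we construct a mechanism whose dimension cannot be reduced even by one.

The closest lower bounds known to us concern other sources of difficulty. Calsamiglia [4] showed that increasing returns can require an infinite-dimensional message space. Nisan and Segal [12] proved bounds exponential in the number of indivisible goods; see also [13]. In our two-link problem there are two divisible goods, each user has a concave function of one variable, and the bound is exponential in the number of *users*. For convex programs with $n$ integer variables, optimality certificates with $2^n$ multiplier vectors and related Helly-type bounds are given in [1, 2], and exponential oracle lower bounds in [3]. Those results concern general jointly convex objectives and do not determine the message size for separately held utilities.

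Section 2 states the problem and our contributions. Section 3 examines whether a finite-dimensional mechanism exists. Section 4 describes a market for two links (Sections 4.1 and 4.2), proves that it is minimal (Section 4.3), and treats more links (Section 4.4). Section 5 discusses the scope of the results. Two constructions are deferred to the appendices.

## 2 Problem formulation

We use the model of [14] in condensed notation. There are finitely many resources, each located at a link and normalized to have capacity one. Each user owns one or more services. An *option* for service $s$ is a nonnegative vector of resources that supports one unit of $s$, at the required QoS, along one of its routes. The set $F^s$ of options is the *menu* of $s$.

A *routing* $\tau$ selects an option $\tau(s)\in F^s$ for every service. An *outcome* is a routing together with a rate vector $x$. Let $x^i$ denote the rates of user $i$, and fix $B\ge2$. The welfare problem is
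$$\max_{\tau,x}\ \sum_i u_i(x^i)\qquad\textbf{Max 1}$$
over the outcomes that are *feasible*, meaning
$$0\le x_s\le B\ \text{ for all } s,\qquad \sum_s x_s\,\tau(s)\le\mathbf 1. \tag{2.1}$$
Throughout, the following assumptions hold.

- **A1:** Each $u_i$ is continuously differentiable and strictly concave on its box of rates, with positive partial derivatives.
- **A2:** The menus are nonempty, compact and publicly known.

Let $\mathcal U$ be the set of profiles $u=(u_i)$ satisfying A1, with the $C^1$ metric. Write $W(u)$ for the value of **Max 1**, and $W_\tau(u)$ for its value when the routing is fixed at $\tau$. For fixed $\tau$ the optimal rate vector is unique. By the maximum theorem, this vector and $W_\tau$ are continuous in $u$.

**Definition 1.** A *mechanism of dimension $d$* consists of a message set $\mathcal M\subseteq\mathbb N\times\mathbb R^d$, a feasible outcome for each message, and, for each user $i$ and utility $u_i$, a set of messages that he *accepts*. A profile accepts a message if all its users do. The mechanism *realizes* **Max 1** if every profile accepts some message, and every message it accepts has an outcome optimal for it.

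The integer part of a message, its *label*, is free of charge. Shorter messages are padded with zeros. Some regularity is needed, since many real numbers can be encoded in the digits of one.

**Definition 2.** A mechanism is *regular* if $\mathcal U$ is a countable union of closed subsets, on each of which an accepted message can be chosen as a continuous function of the profile. The least dimension of a regular mechanism realizing **Max 1** is denoted by $d^*$. If there is no such mechanism, $d^*=\infty$.

Since $\mathcal U$ is separable, regularity follows from the customary requirement of a continuous choice near every profile [11]. It also permits the jumps that occur when the optimal routing changes.

Our contributions are the following.

- (i) We bound $d^*$ for services with a common finite menu, and show that compactness of the menus does not make $d^*$ finite (Theorem 1).
- (ii) We determine $d^*$ exactly for $N\ge5$ single-service users on two identical links (Theorem 2).
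- (iii) We show that the bound in (i) has the best possible order in $N$ for every menu size $L\ge 2$ (Theorem 3).

## 3 Existence of a finite-dimensional mechanism

Write $[L]=\{1,\dots,L\}$. The *rank* of a vector in $[L]^N$ is the sum of its entries. Let $C_L(N)$ be the largest number of vectors having the same rank. By [5], every antichain of $[L]^N$ under the coordinatewise order has at most $C_L(N)$ elements. For fixed $L\ge2$, the local central limit theorem gives $C_L(N)=\Theta(L^N/\sqrt N)$.

**Theorem 1.** *(a) Suppose that $N$ services have a common menu of $L$ options, and each of the remaining $J$ services has one option. Then*
$$d^*\le 3(N+J)\,L!\,C_L(N).$$
*(b) There is a network with one link, two resources, two single-service users and compact menus for which $d^*=\infty$.*

All our bounds on $d^*$ from below use two lemmas. The first is the standard argument of mixing two profiles [8, 11, 12].

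**Lemma 1.** *Suppose that $u$ and $\tilde u$ accept a common message of a mechanism realizing **Max 1**, and fix a user $i$. Every outcome $(\tau,x)$ that is optimal for both profiles is optimal for $(\tilde u_i,u_{-i})$. Moreover, $\tilde u_i(x^i)-u_i(x^i)$ is the same for all such outcomes.*

*Proof.* The profiles $\hat u=(\tilde u_i,u_{-i})$ and $\check u=(u_i,\tilde u_{-i})$ also accept the message. Its outcome is optimal for all four profiles, so
$$W(\hat u)+W(\check u)=W(u)+W(\tilde u).$$
The welfares of $(\tau,x)$ under $\hat u$ and $\check u$ add up to the right-hand side. Hence both are maximal, and $\tilde u_i(x^i)-u_i(x^i)=W(\hat u)-W(u)$. ∎

**Lemma 2.** *Let $\Omega$ be a nonempty open subset of a $\nu$-dimensional affine space, and let $\omega\mapsto u^\omega\in\mathcal U$ be continuous. Consider a regular mechanism of dimension $d$. Suppose that, for each message, the set of $\omega$ such that $u^\omega$ accepts it has a continuous injection into $\mathbb R^e$. Then $d\ge\nu-e$.*

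*Proof.* By Baire's theorem, some closed ball $K\subset\Omega$ is mapped into one of the closed sets of Definition 2. The chosen message is continuous on $K$, and its label is constant there. A continuous map from a compact metric space of dimension $\nu$ into $\mathbb R^d$ has a fibre of dimension at least $\nu-d$ [7, Theorem VI 7]. This fibre is compact, so the assumed injection embeds it in $\mathbb R^e$. Thus $\nu-d\le e$. ∎

*Proof of Theorem 1.* (a) A label consists of a family $\mathcal A$ of at most $L!\,C_L(N)$ routings and a member $\tau^*\in\mathcal A$. For each $\tau\in\mathcal A$, the message lists feasible rates $x^\tau$ and, for each user, an affine function $\ell_i^\tau$ of his rates. This takes at most $3(N+J)$ numbers per routing. Put $\ell^\tau(x)=\sum_i\ell_i^\tau(x^i)$. We admit only messages for which
$$\min_{\tau\in\mathcal A}\ell^\tau(x')\le \ell^{\tau^*}(x^{\tau^*})\quad\text{for every feasible }(\tau',x'). \tag{3.1}$$
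User $i$ accepts if each $\ell_i^\tau$ is tangent to $u_i$ at his part of $x^\tau$. Concavity and (3.1) then show that the outcome $(\tau^*,x^{\tau^*})$ is optimal.

Given $u$, take the optimal rates $x^\tau$ and the tangents there, for every $\tau$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give prices $\lambda^\tau\ge0$ such that, on the whole box of rates,
$$\ell^\tau(x)+\lambda^\tau\cdot\Big(\mathbf 1-\sum_s x_s\tau(s)\Big)\le W_\tau. \tag{3.2}$$
Order the $L$ options by their cost under $\lambda^\tau$, breaking ties arbitrarily. This sorts the routings into at most $L!$ classes. In each class, keep the routings that are coordinatewise minimal in the order of that class. They form an antichain. Let $\mathcal A$ consist of all routings kept, and let $\tau^*$ maximize $W_\tau$ over $\mathcal A$.

For every $\tau'$ there is a $\tau\in\mathcal A$ with $\lambda^\tau\cdot\tau(s)\le\lambda^\tau\cdot\tau'(s)$ for all $s$. If $(\tau',x')$ is feasible, (3.2) gives $\ell^\tau(x')\le W_\tau\le W_{\tau^*}$. This is (3.1). For a fixed label, the listed numbers are continuous in $u$ and (3.1) is a closed condition. The mechanism is therefore regular.

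(b) We adapt the idea of Calsamiglia [4]. Let
$$F^1=\{(t(1-t),\,t):\ 1/2\le t\le3/4\},\qquad F^2=\{(1,0)\}.$$
Feasible rates satisfy $x_1\le2$ and $x_2\le1$. With $r=tx_1\in[0,1]$, they also satisfy
$$x_1x_2\le r\big(1-r(1-t)\big)/t\le1,$$
because the middle expression increases on $[0,1]$. All the rate vectors $(1/t,t)$ are feasible.

Choose a $C^2$ function $f$ on $[0,\infty)$ with $f'>0$, $f''<0$, and $f=\log$ on $[1/4,\infty)$. Let $g$ range over a small ball around zero in a $\nu$-dimensional space of smooth functions supported in $(4/3,2)$. Then
$$u_1(x)=f(x)+g(x),\qquad u_2(x)=f(x)-g(1/x),$$
with $u_2(0)=f(0)$, satisfy A1. Consider feasible rates. If $x_2\ge1/4$, the welfare is at most $u_1(1/x_2)+u_2(x_2)=0$. If $x_2<1/4$, it is at most $u_1(2)+u_2(1/4)<0$.

So all the vectors $(1/t,t)$ are optimal, for every $g$. If the profiles of $g$ and $\tilde g$ share a message, Lemma 1 makes $\tilde g-g$ constant on $[4/3,2]$, and hence zero. Lemma 2 with $e=0$ gives $d^*\ge\nu$ for every $\nu$. ∎

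## 4 Markets on parallel links

In Sections 4.1–4.3 there are two unit links and $N\ge2$ single-service users, each with menu $\{(1,0),(0,1)\}$. A routing is identified with the set $S\subseteq[N]$ of users on link 1. By symmetry, $W_S=W_{S^c}$.

### 4.1 Description of the market

*4.1.1 Users:* At a price $p\ge0$, user $i$ has surplus
$$v_i(p)=\max_{0\le x\le B}\,[u_i(x)-px].$$
His demand $D_i(p)$ is the unique maximizer. Both functions are nonincreasing. If $p>q$ and $D_i(q)>0$, then $v_i(p)<v_i(q)$.

*4.1.2 Link markets:* For nonempty $S$, divide one unit of capacity optimally among the users in $S$. Let $p(S)$ be the largest of their marginal utilities at that division. Every user in $S$ with a positive rate has marginal utility $p(S)$, so each receives his demand at this price. The price is positive and continuous in $u$.

The *pooled market* is defined in the same way, with all users and two units of capacity. Its price and rates are denoted by $\bar p$ and $\bar x$. If splitting were allowed, $\bar p$ and $N-1$ of these rates would verify the optimum.

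*4.1.3 Auctioneer:* The auctioneer compares routings through the bound
$$W_S\le\Phi_S(p_1,p_2):=p_1+p_2+\sum_{i\in S}v_i(p_1)+\sum_{i\notin S}v_i(p_2),\qquad p_1,p_2\ge0. \tag{4.1}$$
Equality holds if the demands fill both links exactly. Moving users to the dearer link cannot raise the bound:
$$p_1\ge p_2,\quad T\supseteq S\quad\Longrightarrow\quad\Phi_T(p_1,p_2)\le\Phi_S(p_1,p_2). \tag{4.2}$$

### 4.2 The market mechanism

The following steps produce a message.

- **Step 1:** Clear the pooled market. If $\sum_{i\in S}\bar x_i=1$ for some $S$, announce $(S,\bar p,\bar x)$ and stop.
- **Step 2:** Otherwise, call $S$ *heavy* if $\sum_{i\in S}\bar x_i>1$. Let $\mathcal A$ be the family of inclusion-minimal heavy sets.
- **Step 3:** For each $S\in\mathcal A$, set $p_1^S=p(S)$ and $p_2^S=p(S^c)$. Write $p^S_{(i)}$ for the price of the link that carries user $i$. Choose $S^*\in\mathcal A$ maximizing $W_S$, and let $x^*$ be its optimal rates.
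- **Step 4:** For $S\in\mathcal A\setminus\{S^*\}$, set
$$\pi_i^S=v_i(p^S_{(i)})-u_i(x_i^*)+(W_{S^*}-W_S)/N.$$
- **Step 5:** Announce the label $(\mathcal A,S^*)$, the prices, $x^*$, and the numbers $\pi_i^S$.

The messages of the first kind are all triples $(S,p,x)$ in which $p\ge 0$ and $x$ fills both links under $S$. User $i$ accepts if $x_i=D_i(p)$. The outcome is $(S,x)$.

The messages of the second kind are all lists of the form in Step 5 with the following properties:

- $\mathcal A$ is an antichain of pairwise intersecting sets, and for every $T$, either $T$ or $T^c$ contains a member of $\mathcal A$;
- $x^*$ fills both links under $S^*\in\mathcal A$;
- $p_1^S\ge p_2^S\ge0$ for $S\in\mathcal A$, and $\sum_i\pi_i^S=-p_1^S-p_2^S$ for $S\ne S^*$.

The outcome is $(S^*,x^*)$. User $i$ accepts if
$$x_i^*=D_i(p_{(i)}^{S^*})\qquad\text{and}\qquad v_i(p_{(i)}^S)\le u_i(x_i^*)+\pi_i^S\quad\text{for all }S\in\mathcal A\setminus\{S^*\}. \tag{4.3}$$

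### 4.3 Analysis of the market

Put $k=\lfloor N/2\rfloor$ and $n=\binom N{k+1}$. Our central result is that this mechanism is as small as possible.

**Theorem 2.** *For $N\ge5$ single-service users on two identical parallel links,*
$$d^*=(N+1)\binom{N}{\lfloor N/2\rfloor+1}-1.$$
*The mechanism of Section 4.2 attains this dimension.*

For $N=5$, $10$ and $20$, the values are $59$, $2{,}309$ and $3{,}527{,}159$.

**4.3.1 Discussion** The upper bound comes from counting minimal heavy sets. The use of an antichain theorem for such a count goes back to Erdős [6].

For the lower bound we make $n$ routings optimal at once, with every user receiving a different rate in each. The users can then change their valuations of these routings independently. Identical users give many ties, but only two rates. We therefore shift the demand of user $i$ by $\varepsilon^i$, which separates the rates and destroys the ties. We restore the ties by a telescoping correction, in which user $i$ cancels the effect of his own shift given the shifts of users $1,\dots,i-1$. His share of the correction varies so little between nearby rates that concavity is preserved.

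**4.3.2 Preliminary results**

**Proposition 1.** *For $N\ge2$, the mechanism of Section 4.2 is regular, realizes **Max 1**, and uses at most $(N+1)n-1$ real numbers.*

*Proof.* An accepted message of the first kind gives welfare $\Phi_S(p,p)$. This quantity does not depend on $S$, so the outcome is optimal by (4.1).

For the second kind, summing (4.3) gives $\Phi_S(p_1^S,p_2^S)\le\sum_iu_i(x_i^*)$ for every $S\in\mathcal A$, with equality at $S^*$. Every routing, after the links are exchanged if necessary, contains a member of $\mathcal A$. Optimality follows from (4.1) and (4.2).

Next we check that Steps 2–5 produce an accepted message. If Step 1 does not stop, exactly one of $T,T^c$ is heavy for each $T$, and any two heavy sets intersect. Since $N\ge2$, the minimal heavy sets are nonempty and proper. Monotonicity of demand gives $p(S)>\bar p>p(S^c)$ for each of them. The remaining conditions follow from Step 4 and equality in (4.1).

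For a fixed label, the announced numbers are continuous in $u$. For the first kind, they form an accepted message on the closed set where $\sum_{i\in S}\bar x_i=1$. For the second kind, they do so on the closed set where $p(S)\ge p(S^c)$ and $W_S\le W_{S^*}$ for all $S\in\mathcal A$. This proves regularity.

Milner's theorem [10] states that an antichain of pairwise intersecting subsets of $[N]$ has at most $\binom N{\lfloor N/2\rfloor+1}=n$ members. After the linear equations are eliminated, a message of the second kind has at most
$$2n+(N-2)+(N-1)(n-1)=(N+1)n-1$$
coordinates. A message of the first kind has $N-1$. ∎

Given values and slopes at finitely many distinct nodes, their *cubic interpolant* is the $C^1$ function that matches them, has degree at most three between consecutive nodes, and is affine beyond the extreme nodes. It depends continuously on the nodes, values and slopes, in the $C^1$ norm on $[0,B]$. The supremum of the absolute value of its piecewise second derivative is also continuous in these data.

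The next lemma supplies the telescoping correction. We number the options by $[L]$.

**Lemma 3.** *Let $0<\gamma\le1$ and $0<\varepsilon\le\gamma^4/1200$. Let $c_l\in[0,2]$, $\alpha_{il}$ and $\beta_{il}$, for $i\in[N]$ and $l\in[L]$, satisfy*
$$|c_l-c_{l'}|\ge\gamma,\quad|\alpha_{il}-\alpha_{il'}|\ge\gamma\quad(l\ne l'),\qquad\gamma\le|\beta_{il}|\le1.$$
*For $\tau$ in a nonempty set $\mathcal A\subseteq[L]^N$, put*
$$E^\tau=\sum_{j=1}^N\varepsilon^jc_{\tau(j)},\qquad x_i^\tau=\alpha_{i,\tau(i)}+\beta_{i,\tau(i)}E^\tau,$$
*and suppose $0<x_i^\tau<B$. Let $Q(E)=q_0+q_1E+q_2E^2$ with $|q_1|,|q_2|\le1$.*

*Then, for each $i$, the nodes $x_i^\tau$, $\tau\in\mathcal A$, are at least $\gamma^2\varepsilon^N/2$ apart. There are cubic interpolants $g_i$, with slope zero at these nodes, such that*
$$\sum_i g_i(x_i^\tau)=Q(0)-Q(E^\tau)\quad(\tau\in\mathcal A),\qquad|g_i|\le3\varepsilon,\quad|g_i'|\le\frac B{16},\quad|g_i''|\le\frac14 .$$

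The proof is in Appendix A.

Now let $N\ge5$. Give each user weight $w_i=1$, except that $w_N=2$ when $N$ is even. The total weight is $2k+1$. For the rest of Section 4.3, let $\mathcal A$ be the family of sets of weight $k+1$. It has $n$ members. This is clear for odd $N$, and for $N=2k$ the count is
$$\binom{2k-1}{k+1}+\binom{2k-1}{k-1}=\binom{2k}{k+1}.$$
For every $S\in\mathcal A$, both $S$ and $S^c$ contain at least two users.

A *table* is a list $(x^S,p_1^S,p_2^S,y^S)_{S\in\mathcal A}$ with $x^S,y^S\in\mathbb R^N$, such that $x^S$ is positive and fills both links under $S$, $p_1^S>p_2^S$, and $\sum_iy_i^S$ does not depend on $S$. A profile *fits* the table if
$$u_i(x_i^S)=y_i^S,\qquad u_i'(x_i^S)=p^S_{(i)}\qquad\text{for all } i \text{ and } S\in\mathcal A.$$

**Proposition 2.** *If $u\in\mathcal U$ fits a table, its optimal outcomes are exactly $(S,x^S)$ and $(S^c,x^S)$ for $S\in\mathcal A$.*

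*Proof.* The rates $x^S$ are the demands at $(p_1^S,p_2^S)$. So they are the unique optimal rates for $S$, and $W_S=\sum_iy_i^S$ is constant on $\mathcal A$. Up to exchanging the links, any other routing $T$ has weight greater than $k+1$. Deleting users of weight one from $T$ leads to some $S\in\mathcal A$. Each deleted user has positive demand at $p_2^S<p_1^S$. Hence
$$W_T\le\Phi_T(p_1^S,p_2^S)<\Phi_S(p_1^S,p_2^S)=W_S.\qquad∎$$

**4.3.3 Proof of Theorem 2** Proposition 1 gives the upper bound. For the lower bound, we first construct a profile that fits a table. Set
$$\gamma=N^{-2},\quad\varepsilon=N^{-13},\quad a=2B,\qquad\bar u_i(x)=ax-\frac{(x-\varepsilon^i)^2}{2w_i}.$$
On $[0,B]$ we have $\bar u_i'\ge B$ and $\bar u_i''\le-1/2$. Let $H=\sum_{i=1}^N\varepsilon^i$. For $S\in\mathcal A$, put
$$E^S=\sum_{i\in S}\varepsilon^i,\qquad s_1^S=\frac{1-E^S}{k+1},\qquad s_2^S=\frac{1-H+E^S}{k}.$$
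Give user $i$ on link $l$ the rate $x_i^S=\varepsilon^i+w_is_l^S$. These rates lie in $(0,1)$ and fill both links. The marginal utility on link $l$ is $p_l^S=a-s_l^S$, and
$$p_1^S-p_2^S\ge\frac{1-H}k-\frac1{k+1}=\frac{1-(k+1)H}{k(k+1)}\ge\gamma. \tag{4.4}$$
The welfare under $\bar u$ is $Q(E^S)$, where
$$Q(E)=2a-\frac{(1-E)^2}{2(k+1)}-\frac{(1-H+E)^2}{2k}.$$
Apply Lemma 3 with $(c_1,c_2)=(1,0)$ and
$$\alpha_{i1}=\varepsilon^i+\frac{w_i}{k+1},\quad\alpha_{i2}=\varepsilon^i+\frac{w_i(1-H)}k,\quad\beta_{i1}=-\frac{w_i}{k+1},\quad\beta_{i2}=\frac{w_i}k .$$
Its hypotheses follow from (4.4), $k\ge2$ and $N^5\ge1200$. The functions $\bar u_i+g_i$ satisfy A1. They fit a table $\omega_0$ with the rates and prices above and common welfare $Q(0)$.

Next we vary the table. Fix $S_0\in\mathcal A$, and consider the tables whose entry $y^{S_0}$ agrees with that of $\omega_0$. Each $S$ contributes $N-2$ free rates and two prices. Each $S\ne S_0$ also contributes $N-1$ free utility levels. These tables form an open subset of an affine space of dimension
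$$\nu=Nn+(N-1)(n-1).$$
For $\omega$ near $\omega_0$, let $u_i^\omega$ be $\bar u_i$ plus the cubic interpolant that makes it fit $\omega$. On a small neighbourhood $\Omega$ of $\omega_0$, the nodes remain distinct and the interpolants $g$ satisfy $|g'|<B$ and $|g''|<1/2$. Thus $\omega\mapsto u^\omega$ is a continuous map from $\Omega$ into $\mathcal U$.

Take a regular mechanism realizing **Max 1**, and a message accepted by some of these profiles. By Proposition 2, its outcome determines a set $S^*\in\mathcal A$ and the entry $x^{S^*}$ of every table that accepts it. We claim that
$$\omega\longmapsto(x^S)_{S\ne S^*} \tag{4.5}$$
is injective on those tables.

Suppose that $\omega$ and $\tilde\omega$ accept the message and have the same image. Then all their rates agree, so every $(S,x^S)$ is optimal for both profiles. By Lemma 1, $\tilde y_i^S-y_i^S$ does not depend on $S$. It vanishes at $S_0$, so the utility levels agree.

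Now choose two users $i,j$ who share link $l$ under $S$. By Lemma 1, $(S,x^S)$ remains optimal when user $i$ is taken from $\tilde\omega$ and the others from $\omega$. A small amount of rate can be moved in either direction between $i$ and $j$, so their marginal utilities are equal. That is, $\tilde p_l^S=p_l^S$. The claim follows.

The map (4.5) takes values in an affine space of dimension $(N-2)(n-1)$. Lemma 2 gives
$$d^*\ge Nn+(N-1)(n-1)-(N-2)(n-1)=(N+1)n-1.\qquad∎$$

The same construction gives a bound in bits, which needs no regularity and allows a small error.

**Corollary 1.** *In the setting of Theorem 2, restrict all marginal utilities to be at most $3B$. Suppose that every such profile accepts some message, and that every message it accepts gives welfare within $N^{-30N}$ of its optimum. Then there are at least $2^{n-1}$ messages.*

*Proof.* The nodes of $\omega_0$ are at least $\Delta=N^{-13N-4}/2$ apart. Put $\delta=\Delta^2/48$. For each $b\in\{0,1\}^{\mathcal A}$ with $b_{S_0}=0$, add $\delta b_S$ to $y_1^S$ and subtract it from $y_2^S$. The first derivatives of the interpolants change by at most $3\delta/(2\Delta)=\Delta/32$, and the second derivatives by at most $6\delta/\Delta^2=1/8$. We obtain $2^{n-1}$ admissible profiles, each with optimum $Q(0)$ by Proposition 2.

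Suppose that $b\ne\tilde b$ share a message, say with $b_S=1$ and $\tilde b_S=0$. The profile with user 1 from $b$ and the others from $\tilde b$ achieves $Q(0)+\delta$ at $S$. The opposite mixture achieves $Q(0)$ at $S_0$. Both accept the message, and their welfares at its outcome sum to at most $2Q(0)$. One of them loses at least $\delta/2=N^{-26N-8}/384>N^{-30N}$, a contradiction. ∎

### 4.4 More than two links

Consider $L$ parallel unit links. Users $1,\dots,N$ each have one service, which may use any one link. An additional user $0$ has $L$ services, the $l$th of which must use link $l$.

**Theorem 3.** *For this network, with $L,N\ge2$,*
$$(N-1)\big(C_L(N)-1\big)\le d^*\le3(N+L)\,L!\,C_L(N).$$
*In particular, $d^*=\Theta(\sqrt N\,L^N)$ for each fixed $L$.*

Let $\kappa$ be a most frequent rank in $[L]^N$, and let $\mathcal A$ now be the set of routings of rank $\kappa$. We first make these routings tie while relaxing A1 for user $0$.

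**Proposition 3.** *There are utilities $u_0,u_1,\dots,u_N$ with the following properties.*

1. *$u_0$ is a minimum of three affine functions with positive coefficients on the rates.*
2. *$u_1,\dots,u_N$ satisfy A1, and their piecewise second derivatives are bounded above by a negative constant.*
3. *The optimal routings are exactly those in $\mathcal A$, and each has a unique optimal rate vector.*
4. *For each $i\ge1$, the optimal rates $x_i^\tau$, $\tau\in\mathcal A$, are distinct.*

The proof is in Appendix B.

*Proof of Theorem 3.* The upper bound is Theorem 1(a). For the lower bound, take the utilities of Proposition 3. Let $W^*$ be their optimum, and let $\Gamma>0$ be the gap to the best routing outside $\mathcal A$.

For each $i\ge1$, choose smooth functions $\varphi_i^\tau:[0,B]\to[0,1]$, $\tau\in\mathcal A$, with disjoint supports, such that $\varphi_i^\tau=1$ on an open interval $I_i^\tau$ around $x_i^\tau$. Choose $0<\rho<\Gamma/(N+1)$ so small that
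$$u_i^\vartheta=u_i+\sum_{\tau\in\mathcal A}\vartheta_i^\tau\varphi_i^\tau$$
satisfies A1 whenever all $|\vartheta_i^\tau|<\rho$.

Mollifying $u_0$ and subtracting a small multiple of the squared norm gives a function $\tilde u_0$ that satisfies A1 and is as close to $u_0$ as we wish, uniformly on its box. By uniqueness, the optimal rates for each $\tau\in\mathcal A$ converge as $\tilde u_0\to u_0$. Fix $\tilde u_0$ at distance less than $\rho$ from $u_0$, and so close that the new rates lie in the intervals $I_i^\tau$. The new values $\tilde W_\tau$ satisfy $|\tilde W_\tau-W^*|<\rho$.

Near the new optimal rates for $\tau$, the perturbation by $\vartheta$ adds the constant $\sum_i\vartheta_i^\tau$ to the welfare. By concavity, these rates remain optimal for $\tau$. Fix $\tau_0\in\mathcal A$ and impose
$$|\vartheta_i^\tau|<\rho,\qquad\sum_i\vartheta_i^\tau=W^*-\tilde W_\tau,\qquad\vartheta_i^{\tau_0}=(W^*-\tilde W_{\tau_0})/N.$$
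This defines a nonempty open subset of an affine space of dimension $(N-1)(|\mathcal A|-1)$. Throughout it, the routings in $\mathcal A$ have value $W^*$ and fixed optimal rates, and all other routings have smaller value.

If $\vartheta$ and $\tilde\vartheta$ share a message, Lemma 1 shows that $\tilde\vartheta_i^\tau-\vartheta_i^\tau$ does not depend on $\tau$. It vanishes at $\tau_0$, so $\vartheta=\tilde\vartheta$. Lemma 2 with $e=0$ completes the proof. ∎

## 5 Discussion and conclusions

We have measured the information required by the two extensions introduced in [14]. Unsplittable routing on two identical links raises the dimension from at most $N$ to asymptotically $\sqrt{2N/\pi}\,2^N$. A non-convex QoS set can make it infinite. We close with three comments on the scope of these results.

(a) *How much can be saved over enumeration?* For a fixed menu of $L$ options, reporting one market for every routing takes order $NL^N$ numbers. Theorem 1 saves a factor of order $\sqrt N$, and Theorem 3 shows that no more can be saved in general. For $L\ge3$, some coupling of the links, such as user $0$, is needed. Without it, one may report the optimal rates and tangent lines for each subset of users on a single link. The argument of Theorem 1(a) then shows that $3N2^{N-1}$ numbers suffice.

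(b) *Which procedures are covered?* The lower bounds concern verification by truthful users. They apply to the rest points of any iterative scheme, provided those rest points form a regular mechanism realizing **Max 1**. Changing the rule by which prices are adjusted cannot avoid them. The upper bounds count the size of the final message, not the work of finding it, and they do not address incentives.

(c) *What is not settled?* The bounds are worst-case, and the hard profiles have many optimal routings. Corollary 1 shows that the obstruction survives an error specified by $O(N\log N)$ bits, but it gives no lower bound at a fixed accuracy. We have not determined the exact value of $d^*$ for unequal links, or the best constant in Theorem 3.

## A Proof of Lemma 3

Let $E_i^\tau=\sum_{j\le i}\varepsilon^jc_{\tau(j)}$, with $E_0^\tau=0$. All these numbers lie in $[0,3\varepsilon]$. Define
$$\theta_i^\tau=Q(E_{i-1}^\tau)-Q(E_i^\tau)=-\varepsilon^ic_{\tau(i)}\Big(q_1+q_2\big(2E_{i-1}^\tau+\varepsilon^ic_{\tau(i)}\big)\Big). \tag{A.1}$$
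Then $\sum_i\theta_i^\tau=Q(0)-Q(E^\tau)$ and $|\theta_i^\tau|\le2\varepsilon(1+6\varepsilon)\le3\varepsilon$.

Fix $i$ and distinct $\tau,\tau'\in\mathcal A$. Put $X=|x_i^\tau-x_i^{\tau'}|$ and $Y=|\theta_i^\tau-\theta_i^{\tau'}|$. We show that
$$X\ge\gamma^2\varepsilon^N/2,\qquad Y\le X^2/24. \tag{A.2}$$

If $\tau(i)\ne\tau'(i)$, then $X\ge\gamma-6\varepsilon\ge\gamma/2$ and $Y\le6\varepsilon\le\gamma^2/96$. This gives (A.2).

If $\tau(i)=\tau'(i)$, let $j\ne i$ be the first index at which the routings differ. Then
$$|E^\tau-E^{\tau'}|\ge\varepsilon^j(\gamma-3\varepsilon)\ge\gamma\varepsilon^j/2,$$
so $X\ge\gamma^2\varepsilon^j/2$. When $j>i$, (A.1) gives $Y=0$. When $j<i$, we have $|E_{i-1}^\tau-E_{i-1}^{\tau'}|\le3\varepsilon^j$, and (A.1) gives
$$Y\le12\varepsilon^{i+j}\le12\varepsilon^{2j+1}\le\gamma^4\varepsilon^{2j}/100\le X^2/24.$$

Let $g_i$ be the cubic interpolant with value $\theta_i^\tau$ and slope zero at $x_i^\tau$. Between consecutive nodes it is an affine rescaling of $3t^2-2t^3$, $0\le t\le1$. It stays between its end values there, and (A.2) yields
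$$|g_i'|\le\frac{3Y}{2X}\le\frac B{16},\qquad|g_i''|\le\frac{6Y}{X^2}\le\frac14.$$
Beyond the extreme nodes it is constant. ∎

## B Proof of Proposition 3

Change the unit of rate so that each link has capacity $R=2N$. We keep the symbol $B$ for the rescaled bound, so $B\ge2R$. Set
$$a=2B,\quad\delta=\frac1{8NL^2},\quad\sigma_l=\sqrt{1+\delta l},\quad\sigma_l'=\sqrt{1-\delta l},\quad m=N+\delta\kappa.$$
Thus $\sum_i\sigma_{\tau(i)}^2=m$ for $\tau\in\mathcal A$. On $\mathbb R^L$ define
$$\psi(X)=\min\big\{0,\ \ 2(\sigma\cdot X-m),\ \ \sigma'\cdot X-N+\delta/4\big\},\qquad u_0(y)=a\sum_ly_l+\psi(R\mathbf 1-y).$$
Since $a>2\sigma_L$, property 1 holds. Taking convex combinations of the first two terms of $\psi$ gives
$$\psi(X)\le z(\sigma\cdot X-m)\qquad(0\le z\le2). \tag{B.1}$$

For small $\varepsilon>0$ and $\tau\in\mathcal A$, put
$$E^\tau=\sum_i\varepsilon^i\sigma_{\tau(i)},\qquad z^\tau=1-E^\tau/m\in(0,1),\qquad x_i^\tau=\varepsilon^i+z^\tau\sigma_{\tau(i)}\in(0,2).$$
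Apply Lemma 3 with
$$c_l=\sigma_l,\qquad\alpha_{il}=\varepsilon^i+\sigma_l,\qquad\beta_{il}=-\sigma_l/m,\qquad Q(E)=-\frac{(m-E)^2}{2m}.$$
A suitable $\gamma$ depends only on $N$ and $L$, so every sufficiently small $\varepsilon$ is allowed. Let
$$u_i(x)=ax-\tfrac12(x-\varepsilon^i)^2+g_i(x).$$
Then property 2 holds, and the nodes $x_i^\tau$ are distinct for each $i$.

Fix any routing, and let $X_l$ be the load that users $1,\dots,N$ place on link $l$. At an optimum, user $0$ takes all the remaining capacity. Apart from the constant $aLR$, the welfare is then
$$\psi(X)+\sum_{i=1}^N\Big(g_i(x_i)-\tfrac12(x_i-\varepsilon^i)^2\Big). \tag{B.2}$$

Suppose first that $\tau\in\mathcal A$. The rates $x^\tau$ are feasible, and their loads satisfy $\sigma\cdot X=E^\tau+z^\tau m=m$. As $\varepsilon\to0$, the third term of $\psi$ at these loads tends to
$$\sum_i\sqrt{1-\delta^2\tau(i)^2}-N+\frac\delta4\ \ge\ \frac\delta4-N\delta^2L^2=\frac\delta8 .$$
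So, for small $\varepsilon$, we have $\psi(X)=0$ and (B.1) is an equality at $x^\tau$.

Replace $\psi$ in (B.2) by its upper bound (B.1), with $z=z^\tau$. The resulting function is strictly concave, and its gradient vanishes at $x^\tau$. Hence $x^\tau$ is the unique maximizer of (B.2). Its value is
$$Q(E^\tau)+\sum_ig_i(x_i^\tau)=Q(0)=-m/2.$$

Now suppose that $\tau$ has rank $r\ne\kappa$. As $\varepsilon\to0$, (B.2) converges uniformly on the box of rates to $\psi(X)-\frac12\sum_ix_i^2$. If $r<\kappa$, (B.1) with $z=1$ bounds this limit by
$$\tfrac12(N+\delta r)-m\le-\tfrac m2-\tfrac\delta2 .$$
If $r>\kappa$, the third term of $\psi$ bounds it by
$$\tfrac12(N-\delta r)-N+\tfrac\delta4\le-\tfrac m2-\tfrac\delta4 .$$
For small $\varepsilon$, all these routings are strictly worse than those in $\mathcal A$. Properties 3 and 4 follow. ∎
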